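\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{A\arabic{condition}}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S_+^{d-1}}
\newcommand{\dd}{\mathbf d}
\newcommand{\cc}{\mathbf c}
\newcommand{\one}{\mathbf 1}
\newcommand{\JJ}{\mathbf J}
\newcommand{\NN}{\mathcal N}
\newcommand{\T}{\mathrm T}
\newcommand{\ee}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Cram\'er type expansions for products of positive matrices]
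{Cram\'er type expansions for the norm, entries and spectral radius of products of positive random matrices: optimal moment conditions and exact constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 60F10, 60B20; Secondary 60F05, 60K15.}
\keywords{Cram\'er type moderate deviations; precise large deviations; Berry--Esseen bound; products of random matrices; entries; spectral radius}

\begin{abstract}
Let $G_n=g_n\cdots g_1$ be a product of i.i.d.\ non-negative $d\times d$ matrices with no zero row or column, such that some $G_m$ is strictly positive with positive probability. We prove that the logarithms of its norm and of its spectral radius satisfy Cram\'er's moderate deviation expansion in the whole zone $o(\sqrt n)$, provided $\lim_n(\E\|G_n\|^s)^{1/n}$ is finite near $s=0$ and the asymptotic variance is non-zero. This moment condition is also necessary. We find the necessary and sufficient moment condition for each entry as well. No condition of Furstenberg--Kesten type is assumed, and entries may vanish. Under a non-lattice condition we identify the error term and extend the expansions to large deviations. For the spectral radius this gives the Bahadur--Rao asymptotics, with the same constant as for sums of independent variables. Within the interior of the moment range, the extension covers all positive and all small negative exponents $s$, and every exponent if some $G_m$ is almost surely strictly positive.
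\end{abstract}

\maketitle

\section{Introduction}

Let $d\ge2$ and let $g_1,g_2,\ldots$ be independent $d\times d$ matrices with non-negative entries and common law $\mu$. The study of the product $G_n=g_n\cdots g_1$ goes back to Furstenberg and Kesten \cite{FK60}. They proved that $\frac1n\log\|G_n\|$ converges almost surely to the Lyapunov exponent $\lambda$ and, under further assumptions, that
\begin{equation}\label{CLT}
\lim_{n\to\infty}\PP\Big(\frac{S_n-n\lambda}{\sigma\sqrt n}\le y\Big)=\Phi(y),\qquad y\in\R,
\end{equation}
where $\Phi$ is the standard normal distribution function and $S_n$ is the logarithm of the norm $\|G_n\|$ or of an entry $G_n^{i,j}$. Hennion \cite{Hen97} weakened their assumptions and included the spectral radius $\rho(G_n)$.

The relative error in \eqref{CLT} was studied by Xiao, Grama and Liu \cite{XGL20}, on the basis of their work \cite{XGL19} on the vector norm $|G_nx|$. They obtained the Cram\'er type expansion
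\begin{equation}\label{IntroCramer}
\frac{\PP(S_n-n\lambda\ge\sigma\sqrt n\,y)}{1-\Phi(y)}
=e^{\frac{y^3}{\sqrt n}\zeta(\frac y{\sqrt n})}\Big[1+O\Big(\frac{1+y}{\sqrt n}\Big)\Big],\qquad 0\le y=o(\sqrt n),
\end{equation}
its analogue for the lower tail, and Berry--Esseen bounds. They assume $\E N(g_1)^\eta<\infty$ for some $\eta>0$, where $N(g)=\max\{\|g\|,\iota(g)^{-1}\}$ and $\iota(g)$ is the smallest norm of a column of $g$. For the entries and the spectral radius they also need a condition of Furstenberg--Kesten type: for some constant $C$, almost surely,
\begin{equation}\label{FK}
\max_i g_1^{i,j}\le C\min_i g_1^{i,j},\qquad 1\le j\le d.
\end{equation}
When \eqref{FK} is replaced by negative moments of all entries and non-arithmeticity, they obtain only a moderate deviation principle and the Berry--Esseen rate $n^{-1/2}\log n$.

Later work has mostly concerned the absolute error. Cuny, Dedecker and Merlev\`ede \cite{CDM23} proved the rate $n^{-1/2}$ for the vector and matrix norms under a third moment of $\log N(g_1)$, and treated the entries and the spectral radius under additional conditions; see also the account in \cite{CSXZ26}. Jirak \cite{Jir26} proved Cram\'er type theorems for weakly dependent sums, in zones smaller than $o(\sqrt n)$, and applied them to matrix products. Precise large deviations for $|G_nx|$ are due to Buraczewski and Mentemeier \cite{BM16}. The paper closest to ours after \cite{XGL20} is \cite{XGL22}. It gives precise large deviations for the entries, under \eqref{FK} for the upper tail and under comparability of all entries of $g_1$ for the lower tail. For the spectral radius it gives, under the same conditions, upper and lower bounds with unspecified constants.

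The purpose of this paper is to find exactly which moment conditions \eqref{IntroCramer} requires, and what its error term is. We always assume that the matrices have no zero row or column and that some $G_m$ is strictly positive with positive probability. Put $\kappa(s)=\lim_n(\E\|G_n\|^s)^{1/n}$ and $\Lambda=\log\kappa$.

First, if $\sigma>0$, the two tail expansions hold for $\|G_n\|$ and for $\rho(G_n)$ as soon as $\kappa$ is finite near $0$, and this condition is necessary (Theorem \ref{ThmNorm}). Thus \eqref{FK} can be dropped for the spectral radius with nothing in its place. The variable $\log N(g_1)$ need not have a moment of any order.

Second, we give the necessary and sufficient moment condition for each entry (Theorem \ref{ThmCoef}). For all entries together it reads
\begin{equation}\label{RowCol}
\E\big[N(g_1)^\eta+N(g_1^\T)^\eta\big]<\infty\quad\text{for some }\eta>0.
\end{equation}
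This involves only the norms of the rows and columns. For the upper tail alone, once $\kappa$ is finite near $0$, the exact condition is a first logarithmic moment (Theorem \ref{ThmUpper}).

Third, under a non-lattice condition, we identify the error term and continue the expansion into the range of large deviations (Theorem \ref{ThmSharp}). For the spectral radius, the error in \eqref{IntroCramer} is in fact $o(y/\sqrt n)$ when $y\to\infty$, and
\begin{equation}\label{IntroBR}
\PP\big(\log\rho(G_n)\ge n\Lambda'(s)\big)\sim\frac{e^{-n(s\Lambda'(s)-\Lambda(s))}}{s\sqrt{2\pi n\Lambda''(s)}}
\end{equation}
for every $s>0$ in the interior of $\{\kappa<\infty\}$. This is the formula of Bahadur and Ranga Rao \cite{BR60} for independent summands, with no correction factor. The lower tail analogue holds for small $s<0$ in that interior, and for all such $s$ if some $G_m$ is almost surely strictly positive.

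Under our hypotheses the usual transfer operator may be unbounded for every $s<0$, so the results of \cite{XGL19} cannot be used. We cut the product at renewal times, at which it maps the positive quadrant into a fixed smaller cone. This gives $G_n=LMR$, where $L$ and $R$ are short and $M$ is governed by an operator renewal equation. Since $\rho(LMR)=\rho(RLM)$, the two ends affect the spectral radius only through the matrix $RL$, and no lower bound on individual entries is needed.

Several ingredients are borrowed. Stopping at a strictly positive product is a device from \cite{Hen97}, also used in \cite{CDM23}. Operator renewal equations are used as in Sarig \cite{Sar02}. The passage from Laplace transforms to tails is Cram\'er's method; see \cite{Pet75,Hwa96}. Treating a long initial product as nearly of rank one also appears in \cite{GQX26}, for the norm of invertible matrices. The absence of a correction factor in \eqref{IntroBR} is suggested by the behaviour of periodic orbit sums \cite{PP90}.

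\section{Main results}

\subsection{Notation and conditions}

Let $|\cdot|$ be the Euclidean norm, $\|\cdot\|$ the operator norm, $(e_i)$ the canonical basis and $\Sp=\{x\ge0:|x|=1\}$. A non-negative matrix is \emph{allowable} if it has no zero row or column. For such a matrix we put $g\cdot x=gx/|gx|$, and we have $\min_{x\in\Sp}|gx|=\iota(g)>0$. On $\Sp$ we use the metric
\[
\dd(u,v)=\frac{1-\mathfrak m(u,v)\mathfrak m(v,u)}{1+\mathfrak m(u,v)\mathfrak m(v,u)},\qquad \mathfrak m(u,v)=\sup\{a\ge0:av\le u\}.
\]
Fix $\gamma\in(0,1]$. Let $\mathcal B_\gamma$ be the space of complex Borel functions on $\Sp$ with finite norm
\[
\|\varphi\|_\gamma=\|\varphi\|_\infty+\sup_{u\ne v}\frac{|\varphi(u)-\varphi(v)|}{\dd(u,v)^\gamma}.
\]
We write $\E[Y;E]$ for $\E[Y\one_E]$.

\begin{condition}\label{AP}
The matrix $g_1$ is almost surely allowable, and for some $m\ge1$ the matrix $G_m$ is strictly positive with positive probability.
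\end{condition}

Under \ref{AP}, the chain $X_n^x=G_n\cdot x$ has a unique stationary law $\nu$ \cite[Proposition 3.1]{CDM23}. The sequence $\E\|G_n\|^s$ is submultiplicative for $s\ge0$ and supermultiplicative for $s\le0$. Hence $\kappa(s)\in(0,\infty]$ exists, and $\Lambda=\log\kappa$ is convex. For $s>0$, the inequality $\|G_n\|\ge\|g_1\|\prod_{i=2}^n\iota(g_i)$ shows that $\kappa(s)<\infty$ if and only if $\E\|g_1\|^s<\infty$. For $s<0$ we have $\kappa(s)=\sup_n(\E\|G_n\|^s)^{1/n}$. For $f,x\in\Sp$ put
\[
\kappa_{f,x}(s)=\sup_{n\ge1}\big(\E|G_nx|^s+\E|G_n^\T f|^s\big)^{1/n}.
\]
Let $I_\mu$ be the interior of $\{\kappa<\infty\}$ and $I_{f,x}$ the interior of $\{\kappa+\kappa_{f,x}<\infty\}$. These two intervals have the same positive part.

\begin{condition}\label{Cr}
$0\in I_\mu$.
\end{condition}

\begin{condition}\label{Crfx}
For the given pair $(f,x)$, we have $0\in I_{f,x}$.
\end{condition}

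Condition \ref{Crfx} contains \ref{Cr}. The moment assumption of \cite{XGL20} implies \ref{Cr}. Together with \eqref{FK}, or with negative moments of the entries, it implies \eqref{RowCol}, and therefore \ref{Crfx} for all $f,x$.

We shall see that under \ref{AP} and \ref{Cr} the function $\Lambda$ is analytic near $0$. Then $\lambda=\Lambda'(0)$, and we put $\sigma^2=\Lambda''(0)$.

\begin{condition}\label{Var}
$\sigma^2>0$.
\end{condition}

\begin{condition}\label{NL}
There is no pair $(a,b)\in\R\times(0,\infty)$ such that $\log\rho(g)\in na+b\mathbb Z$ for every $n\ge1$ and every strictly positive $g$ in the support of the law of $G_n$.
\end{condition}

Under \ref{AP} and \ref{Cr}, the non-lattice condition \ref{NL} implies \ref{Var}; see Proposition \ref{PropU}.

\subsection{Moderate deviation expansions}

From now on $S_n$ is one of
\[
\log\|G_n\|,\qquad\log\rho(G_n),\qquad\log\langle f,G_nx\rangle\quad(f,x\in\Sp),
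\]
with $\log0=-\infty$. We call $\langle f,G_nx\rangle$ a coefficient; the entry $G_n^{i,j}$ corresponds to $(f,x)=(e_i,e_j)$. The Cram\'er series $\zeta$ is the analytic function defined near $0$ by
\begin{equation}\label{zeta}
s\Lambda'(s)-\Lambda(s)=\tfrac12t^2-t^3\zeta(t),\qquad\text{where }\Lambda'(s)=\lambda+\sigma t.
\end{equation}
For $y\ge0$, $x\in\Sp$ and $\varphi\in\mathcal B_\gamma$, set
\[
T_n^\pm(y)=\frac{\E\big[\varphi(X_n^x);\ \pm(S_n-n\lambda)\ge\sigma\sqrt n\,y\big]}
{(1-\Phi(y))\exp\big\{\pm\frac{y^3}{\sqrt n}\zeta(\pm\frac y{\sqrt n})\big\}}.
\]
The \emph{upper} ($+$) and \emph{lower} ($-$) \emph{expansions} state that, for some $c,C>0$,
\begin{equation}\label{Exp}
|T_n^\pm(y)-\nu(\varphi)|\le C\|\varphi\|_\gamma\frac{1+y}{\sqrt n}
\qquad(n\ge1,\ \ 0\le y\le c\sqrt n,\ \ \varphi\in\mathcal B_\gamma).
\end{equation}
Together they imply a much weaker property, which makes sense without any moment assumption: there are $\lambda\in\R$ and $\sigma>0$ such that, for every sequence $y_n\to\infty$ with $y_n=o(\sqrt n)$,
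\begin{equation}\label{MD}
\PP\big(|S_n-n\lambda|\ge\sigma\sqrt n\,y_n\big)\le e^{-y_n^2/4}\quad\text{for all large }n.
\end{equation}

\begin{theorem}\label{ThmNorm}
Assume \ref{AP}, and let $S_n=\log\|G_n\|$ or $S_n=\log\rho(G_n)$.
\begin{enumerate}
\item Under \ref{Cr} and \ref{Var}, both expansions \eqref{Exp} hold, uniformly in $x\in\Sp$.
\item Conversely, property \eqref{MD} implies \ref{Cr}.
\end{enumerate}
\end{theorem}

In \cite{XGL20} the point $x$ is confined to a compact subset of the interior of $\Sp$, and uniformity on the whole of $\Sp$ is raised as a question.

\begin{theorem}\label{ThmCoef}
Assume \ref{AP}, and let $S_n=\log\langle f,G_nx\rangle$.
\begin{enumerate}
\item Under \ref{Crfx} and \ref{Var}, both expansions \eqref{Exp} hold. For given $\eta,D>0$, they are uniform over the pairs $(f,x)$ with $\kappa_{f,x}(-\eta)\le D$.
\item Conversely, property \eqref{MD} implies \ref{Crfx}.
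\end{enumerate}
\end{theorem}

The upper tail of a coefficient can be described without \ref{Crfx}. Put $\ell=2^d$ and
\[
W_{f,x}=\log^-|G_\ell x|+\log^-|G_\ell^\T f|,\qquad \omega_{f,x}(t)=\E\min\{1,tW_{f,x}\},
\]
where $\log^-a=\max\{0,-\log a\}$. Since $W_{f,x}\le\log^-\iota(G_\ell)+\log^-\iota(G_\ell^\T)<\infty$, we always have $\sup_{f,x}\omega_{f,x}(t)\to0$ as $t\downarrow0$.

\begin{theorem}\label{ThmUpper}
Assume \ref{AP}, \ref{Cr} and \ref{Var}, and let $S_n=\log\langle f,G_nx\rangle$. There are $c,C>0$ and $y_0\ge1$ such that for all $f,x\in\Sp$, $\varphi\in\mathcal B_\gamma$ and $1\le y\le c\sqrt n$,
\begin{equation}\label{Up1}
|T_n^+(y)-\nu(\varphi)|\le C\|\varphi\|_\gamma\Big[\frac y{\sqrt n}+\omega_{f,x}\Big(\frac y{\sqrt n}\Big)\Big].
\end{equation}
If moreover $\varphi=\one$ and $y\ge y_0$, then
\begin{equation}\label{Up2}
1-T_n^+(y)\ge c\,\omega_{f,x}\Big(\frac y{\sqrt n}\Big)-C\frac y{\sqrt n}.
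\end{equation}
For a given pair $(f,x)$, the upper expansion \eqref{Exp} holds if and only if $\E W_{f,x}<\infty$.
\end{theorem}

When all entries are considered together, these criteria involve a single matrix.

\begin{corollary}\label{CorAll}
Assume \ref{AP}.
\begin{enumerate}
\item Under \eqref{RowCol} and \ref{Var}, both expansions hold for the coefficients, uniformly in $f,x\in\Sp$. Conversely, if \eqref{MD} holds for every entry, then \eqref{RowCol} holds.
\item Under \ref{Cr} and \ref{Var}, the upper expansion holds for every entry if and only if $\E\log N(g_1)+\E\log N(g_1^\T)<\infty$.
\end{enumerate}
\end{corollary}

\subsection{Berry--Esseen bounds}

The expansions contain the following bound on the absolute error.

\begin{corollary}\label{CorBE}
Under the hypotheses of Theorem \ref{ThmNorm}(1) or of Theorem \ref{ThmCoef}(1), and with the same uniformity in $f$ and $x$, for all $n\ge1$ and $\varphi\in\mathcal B_\gamma$,
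\[
\sup_{y\in\R}\Big|\E\big[\varphi(X_n^x);\ S_n-n\lambda\le\sigma\sqrt n\,y\big]-\nu(\varphi)\Phi(y)\Big|\le\frac C{\sqrt n}\|\varphi\|_\gamma.
\]
\end{corollary}

This removes the restriction on $x$ from \cite[Theorem 2.1]{XGL20} and the factor $\log n$ from \cite[Theorem 2.3]{XGL20}. It does not contain the third moment results of \cite{CDM23}, and it is not contained in them, since it applies to laws with $\E\log N(g_1)=\infty$.

\subsection{Exact constants and large deviations}

Let $I=I_\mu$ for the norm and the spectral radius, and $I=I_{f,x}$ for a coefficient. Write $\Psi(v)=e^{v^2/2}(1-\Phi(v))$ and $\sigma_s^2=\Lambda''(s)$. For $\pm s\ge0$ set
\[
\mathcal R_n^\pm(s)=\frac{\E\big[\varphi(X_n^x);\ \pm(S_n-n\Lambda'(s))\ge0\big]}{e^{-n(s\Lambda'(s)-\Lambda(s))}\,\Psi(|s|\sigma_s\sqrt n)}.
\]
The constants are expressed through the limits
\begin{equation}\label{Limits}
\lim_{n\to\infty}\frac{\E[|G_nu|^s\varphi(X_n^u)]}{\kappa(s)^n}=r_s(u)\nu_s(\varphi),\qquad
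\lim_{n\to\infty}\frac{\E\|G_n\|^s}{\kappa(s)^n}=b(s).
\end{equation}
Here $\nu_s$ is a probability measure carried by the strictly positive vectors of $\Sp$, and $u$ is any such vector. In the case of a coefficient, $u=x$ is also allowed. Define
\begin{equation}\label{DefA}
A(s)=\begin{cases}
b(s)\,\nu_s(\varphi)&\text{for the norm},\\
\nu_s(\varphi r_s)&\text{for the spectral radius},\\
r_s(x)\int\varphi(v)\langle f,v\rangle^s\nu_s(dv)&\text{for a coefficient}.
\end{cases}
\end{equation}

\begin{theorem}\label{ThmSharp}
Assume \ref{AP} and \ref{NL}. There is $s_0\in(0,\infty]$, with $s_0=\infty$ if some $G_m$ is almost surely strictly positive, such that the following holds on every compact interval $J\subset I\cap(-s_0,\infty)$.
\begin{enumerate}
\item The function $\Lambda$ is analytic and $\Lambda''>0$. The limits \eqref{Limits} exist, with $r_s(u)$ and $b(s)$ in $(0,\infty)$, and $\nu_s(r_s)=1$.
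\item For every $\delta>0$ there is $C_\delta$ such that, for all $n\ge1$, $\varphi\in\mathcal B_\gamma$ and $s\in J$ with $\pm s\ge0$,
\begin{equation}\label{Sharp}
|\mathcal R_n^\pm(s)-A(s)|\le\|\varphi\|_\gamma\Big(\delta|s|+\frac{C_\delta}{\sqrt n}\Big).
\end{equation}
For the norm and the spectral radius, the bound is uniform in $x\in\Sp$.
\end{enumerate}
\end{theorem}

For the spectral radius and $\varphi=\one$ we thus have $A(s)\equiv1$.

\begin{corollary}\label{CorRho}
Assume \ref{AP} and \ref{NL}, and let $S_n=\log\rho(G_n)$ and $\varphi=\one$.
\begin{enumerate}
\item Uniformly for $s$ in compact subsets of $(I_\mu\cap(-s_0,\infty))\setminus\{0\}$, with $\pm$ the sign of $s$,
\[
\PP\big(\pm(\log\rho(G_n)-n\Lambda'(s))\ge0\big)=\frac{e^{-n(s\Lambda'(s)-\Lambda(s))}}{|s|\sigma_s\sqrt{2\pi n}}\,[1+o(1)].
\]
\item If \ref{Cr} also holds, then $T_n^\pm(y)=1+o(y/\sqrt n)$ whenever $y\to\infty$ and $y=o(\sqrt n)$.
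\end{enumerate}
\end{corollary}

Part (1) gives the constant that is left undetermined in \cite[Theorem 1.6]{XGL22}.

\subsection{Two examples}

Let $\JJ$ be the matrix with all entries equal to $1$, and let $\Sigma(g)$ be the sum of the entries of $g$. Then $\JJ g\JJ=\Sigma(g)\JJ$ and $\Sigma(g)\asymp\|g\|$. In both examples $d=2$.

Let $g_1$ be $\JJ$ or $\mathrm{diag}(1,e^{-\Xi})$ with probability $\frac12$ each, where $\Xi$ is any random variable whose law has support $[0,\infty)$. Conditions \ref{AP} and \ref{NL} hold, and $1\le G_n^{1,1}\le\|G_n\|\le2^n$. So both expansions hold for $\|G_n\|$, $\rho(G_n)$ and $G_n^{1,1}$, however heavy the tail of $\log N(g_1)$ is. For $G_n^{1,2}$, the upper expansion holds exactly when $\E\Xi<\infty$, and both expansions hold exactly when $\Xi$ has an exponential moment.

The second example shows that $s_0$ cannot always be infinite. Let $g_1$ be $\JJ$ or $P=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ with probability $\frac12$ each. Then $I_\mu=\R$, and \ref{NL} holds because $\rho(\JJ P^k)=k+2$. Since $\Sigma(P^{k_0}\JJ P^{k_1}\cdots\JJ P^{k_j})=\prod_i(k_i+2)$, for $s\le-2$ we have
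\[
\sum_{n\ge0}2^n\E\Sigma(G_n)^s=\sum_{j\ge1}\Big(\sum_{k\ge2}k^s\Big)^j<\infty,\qquad \E\Sigma(G_n)^s\ge2^{-n}(n+2)^s.
\]
Hence $\kappa=\frac12$ and $\Lambda''=0$ on $(-\infty,-2)$.

\section{Renewal decomposition and Laplace transforms}

Condition \ref{AP} is in force from now on. If some $G_m$ is almost surely strictly positive, we use that value of $m$. The constants $c,C>0$ and $\theta\in(0,1)$ may change from line to line. They do not depend on $n$, $s$ or $\varphi$. They depend on the parameters $k$ and $a$ below only when a subscript says so, and on $(f,x)$ only through the numbers $s'$ and $D$ in the proof of Lemma \ref{LemMom}.

\subsection{Renewal times}

For $0<\ee<d^{-1/2}$ let $K=\{u\in\Sp:\min_iu_i\ge\ee\}$. This set contains $x_0=d^{-1/2}(1,\ldots,1)$. It is compact for $\dd$, and its diameter $\cc$ is less than $1$. If $B$ is a non-zero non-negative matrix with $d$ columns, then
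\begin{equation}\label{Dist}
\ee\|B\|\le|Bu|\le\|B\|,\qquad\big|\log|Bu|-\log|Bv|\big|\le C\dd(u,v)\qquad(u,v\in K).
\end{equation}
The first bound holds because $u\ge\ee v$ for all $v\in\Sp$. The second follows from $\mathfrak m(u,v)v\le u$ and $\ee\le\mathfrak m(u,v)\le1$.

By \cite[Lemma 10.6]{Hen97}, an allowable matrix $g$ acts on $(\Sp,\dd)$ with Lipschitz constant at most the diameter of $g\cdot\Sp$, which is at most $1$. Call $g$ \emph{good} if $g\cdot\Sp\subset K$. A good matrix is strictly positive and contracts $\dd$ by the factor $\cc$. If $g$ is good and $g'$ is allowable, then $gg'$ is good.

Let $\xi_1,\xi_2,\ldots$ be independent Bernoulli variables with mean $1-\ee$, independent of the matrices. They serve to make the following renewal times aperiodic:
\[
\tau_0=0,\qquad\tau_{k+1}=\min\{n>\tau_k:\ \xi_n=1\text{ and }g_n\cdots g_{\tau_k+1}\text{ is good}\},\qquad\tau=\tau_1.
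\]
Call an interval $(i,i+m]$ \emph{marked} if $\xi_{i+m}=1$ and $g_{i+m}\cdots g_{i+1}$ is good. The probability $p$ of this event tends to $\PP(G_m\text{ is strictly positive})$ as $\ee\to0$, and we always take $\ee$ so small that $p>0$.

Every marked interval contains a renewal time. Indeed, if there is none in $(i,i+m)$, then $i+m$ is one. Thus the $\tau_k$ are finite stopping times, and the cycles between them are i.i.d. Let $\NN_n$ be the number of marked intervals among the blocks $(jm-m,jm]$, $1\le j\le n/m$. Then $\{\tau_k\ge n\}\subset\{\NN_n\le k\}$, and
\begin{equation}\label{Binom}
\PP(\NN_n\le k)\le C_k(n+1)^k(1-p)^{n/m}.
\end{equation}

The next lemma says that long stretches with few renewals remain exponentially unlikely after tilting. Let $Z_n=\|G_n\|$. In the case of a coefficient, $Z_n$ may also stand for $|G_nx|$ or $|G_n^\T f|$. Until $\Lambda$ is shown to be smooth, $\Lambda'$ denotes its right derivative.

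\begin{lemma}\label{LemMom}
There is $s_0\in(0,\infty]$, infinite if $G_m$ is almost surely strictly positive, with the following property. For each compact interval $J\subset I\cap(-s_0,\infty)$ one can choose $\ee$ so that, for all $s\in J$ and $n,k\ge0$,
\begin{align}
\E[Z_n^s;\NN_n\le k]&\le C_k(\theta\kappa(s))^n,\label{Mom}\\
\PP(\NN_n\le k)&\le C_k\theta^ne^{-n(s\Lambda'(s)-\Lambda(s))}\quad\text{if }s\le0.\label{Rare}
\end{align}
\end{lemma}

\begin{proof}
\emph{The case $s\le0$.} We may assume that $I$ contains some $s'<0$. Let $D$ be a finite upper bound for $\kappa(s')$, or for $\kappa_{f,x}(s')$ in the case of a coefficient. Then $\E Z_n^{s'}\le D^n$. For $s'<s\le0$ put $\alpha=s/s'$ and consider the inequality
\begin{equation}\label{Key}
D^\alpha(1-p)^{(1-\alpha)/m}<\E\|g_1\|^s.
\end{equation}
It holds at $s=0$. By continuity it holds, for a fixed $\ee$, on an interval $[-s_0,0]\subset(s',0]$. If $G_m$ is almost surely strictly positive, we instead take $s'<\min J$ and choose $\ee$ with $p$ so close to $1$ that \eqref{Key} holds on $J\cap(-\infty,0]$.

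In both cases the left side of \eqref{Key} is at most $\theta\kappa(s)$ on $J\cap(-\infty,0]$, since $\E\|g_1\|^s\le\kappa(s)$. H\"older's inequality and \eqref{Binom} now give \eqref{Mom}. By convexity, $\Lambda'(s)\ge(\Lambda(s)-\log D)/(s-s')$. Therefore
\[
\Lambda(s)-s\Lambda'(s)\ge\frac{\Lambda(s)-\alpha\log D}{1-\alpha}\ge\frac1m\log(1-p)-\log\theta,
\]
and \eqref{Rare} follows from \eqref{Binom}.

\emph{The case $s\ge0$.} Here any $\ee$ with $p>0$ will do, and it suffices to treat $Z_n=\|G_n\|$. For $0<w<1/\kappa(s)$ let $\phi(u)=\sum_{n\ge0}w^n\E|G_nu|^s$, $u\in\Sp$. This function is bounded and at least $1$. By \eqref{Dist}, $\phi\ge\ee^s\sup\phi$ on $K$. Moreover $w^m\E[|G_mu|^s\phi(G_m\cdot u)]\le\phi(u)$. Hence
\[
\E\big[|G_mu|^s\phi(G_m\cdot u)2^{-\NN_m}\big]\le(w^{-m}-c_s)\phi(u),\qquad c_s=\tfrac12\ee^s\E[\iota(G_m)^s;\NN_m=1]>0.
\]
Since $c_s$ does not depend on $w$, we can choose $w$ with $w^{-m}-c_s<\kappa(s)^m$. Iterating from $u=x_0$, and using submultiplicativity for the last incomplete block, we get
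\[
\limsup_{n\to\infty}\frac1n\log\E\big[\|G_n\|^s2^{-\NN_n}\big]<\Lambda(s).
\]
The functions of $s$ under the $\limsup$ are convex and pointwise bounded on $I_\mu$, so they are equi-Lipschitz on $J$. The strict inequality is therefore uniform on $J\cap[0,\infty)$, which gives \eqref{Mom}.
\end{proof}

We call a compact interval $J\subset I\cap(-s_0,\infty)$ \emph{admissible}. Given such a $J$, we fix $\ee$ by applying the lemma to a slightly larger interval, so that \eqref{Mom} holds on a neighbourhood of $J$.

\subsection{Renewal operators}

Let $\mathcal B$ be the Banach algebra of $\gamma$-H\"older functions on $(K,\dd)$. For $\psi\in\mathcal B$ and $u\in K$ define
\begin{align*}
U_j(z)\psi(u)&=\E\big[|G_ju|^z\psi(G_j\cdot u);\ j\in\{\tau_0,\tau_1,\ldots\}\big],\\
Q(w,z)\psi(u)&=\E\big[w^\tau|G_\tau u|^z\psi(G_\tau\cdot u)\big].
\end{align*}
We write $z=s+it$. By \eqref{Dist}, the function $u\mapsto|Bu|^z$ is an entire $\mathcal B$-valued function of $z$, with norm at most $C\|B\|^s$ for $z$ in a bounded set. So by \eqref{Mom}, $Q(w,z)$ is a holomorphic family of operators on $\mathcal B$ for $s$ near $J$ and $|w|<1/(\theta\kappa(s))$. The power $Q(w,z)^k$ is given by the same formula with $\tau_k$ in place of $\tau$. Thus, for small $w$,
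\begin{equation}\label{Renewal}
\sum_{j\ge0}w^jU_j(z)=(\mathrm{Id}-Q(w,z))^{-1}.
\end{equation}

\begin{proposition}\label{PropU}
Let $J$ be admissible.
\begin{enumerate}
\item The function $\Lambda$ extends holomorphically to a complex neighbourhood of $J$, on which
\[
\|e^{-j\Lambda(z)}U_j(z)-\Pi(z)\|\le C\theta^j,\qquad\|\Pi(z)\|\le C.
\]
For $s\in J$ we have $\Pi(s)\psi=\varpi_s(\psi)h_s$, where $\varpi_s$ is a non-zero finite measure on $K$, $h_s>0$, and
\begin{equation}\label{h}
Q(1/\kappa(s),s)h_s=h_s,\qquad|\log h_s(u)-\log h_s(v)|\le C|s|\dd(u,v).
\end{equation}
\item Under \ref{NL}, we have $\Lambda''>0$ on $J$, and for every $a>1$,
\[
\|U_j(s+it)\|\le C_a(\theta_a\kappa(s))^j\qquad(s\in J,\ \ 1/a\le|t|\le a).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a real $s$ in or near $J$, and put $w_s=1/\kappa(s)$.

\emph{Step 1: a positive eigenfunction.} Let $0<w<w_s/\theta$, and let $a_s=C|s|/(1-\cc)$ with $C$ as in \eqref{Dist}. The positive functions $h$ on $K$ with $h(x_0)=1$ and $h(u)\le e^{a_s\dd(u,v)}h(v)$ form a compact convex subset of $\mathcal C(K)$. The continuous map $h\mapsto Q(w,s)h/Q(w,s)h(x_0)$ preserves this set. By Schauder's theorem, $Q(w,s)$ has an eigenfunction in it. The eigenvalue is
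\[
\beta(w)=\lim_{k\to\infty}\big(\E[w^{\tau_k}|G_{\tau_k}x_0|^s]\big)^{1/k}.
\]
This formula shows that $\log\beta$ is convex in $\log w$, hence continuous, and that $\beta(w)/w$ is non-decreasing. Decomposing at the last renewal time not exceeding $n$ and using \eqref{Dist}, we get
\[
\sum_{n\ge0}w^n\E|G_nx_0|^s\asymp\sum_{k\ge0}\beta(w)^k\cdot\sum_{l\ge0}w^l\E[\|G_l\|^s;\tau>l].
\]
The last sum is finite by \eqref{Mom}, and the series on the left has radius of convergence $w_s$. Hence $\beta(w_s)=1$, which gives \eqref{h}.

\emph{Step 2: the singularities of \eqref{Renewal}.} Let $|w|\le w_s$, $z=s+it$ and $Q=Q(w,z)$. By \eqref{h}, $\E[w_s^{\tau_k}\|G_{\tau_k}\|^s]$ is bounded in $k$. Consequently
\begin{equation}\label{DF}
\|Q^k\psi\|_\gamma\le C\cc^{\gamma k}\|\psi\|_\gamma+C(1+|t|)\|\psi\|_\infty.
\end{equation}
The unit ball of $\mathcal B$ is relatively compact in $\mathcal C(K)$. By Hennion's theorem \cite{Hen93}, inequality \eqref{DF} then bounds the essential spectral radius of $Q$ by $\cc^\gamma<1$. So $\mathrm{Id}-Q$ is invertible unless $Q(h_s\phi)=h_s\phi$ for some non-zero $\phi\in\mathcal B$.

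Suppose that such a $\phi$ exists, and let $K_\phi$ be the closed set on which $|\phi|$ is maximal. The positive weight $w_s^\tau|G_\tau u|^sh_s(G_\tau\cdot u)/h_s(u)$ has mean $1$. For $u\in K_\phi$, equality in the triangle inequality therefore gives
\[
(w/w_s)^\tau|G_\tau u|^{it}\phi(G_\tau\cdot u)=\phi(u)\quad\text{almost surely}.
\]
Let $\Gamma_n$ be the support, within the good matrices, of the law of $G_n$ restricted to the good matrices. It is non-empty for $n\ge m$. We have $\tau=n$ whenever $G_n$ is good and $(\xi_1,\ldots,\xi_n)=(0,\ldots,0,1)$. By continuity,
\[
(w/w_s)^n|gu|^{it}\phi(g\cdot u)=\phi(u)\qquad(g\in\Gamma_n,\ u\in K_\phi).
\]
Thus $g\cdot K_\phi\subset K_\phi$, and so the Perron vector $v_g=\lim_jg^j\cdot u$ lies in $K_\phi$. Taking $u=v_g$ gives
\begin{equation}\label{Per}
(w/w_s)^n\rho(g)^{it}=1\qquad(g\in\Gamma_n).
\end{equation}

If $t=0$, then \eqref{Per} with $n=m$ and $n=m+1$ forces $w=w_s$. In that case no eigenfunction vanishes at $v_g$, for a fixed $g\in\Gamma_m$, so the eigenspace has dimension one. The powers of $Q$ are bounded by \eqref{DF}. Hence $1$ is an algebraically simple isolated eigenvalue of $Q(w_s,s)$.

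If $t\ne0$, take $g_0\in\Gamma_m$ and any strictly positive $g$ in the support of the law of $G_n$. Then $g_0g^j\in\Gamma_{m+jn}$. By the Perron--Frobenius theorem, $\rho(g_0g^{j+1})/\rho(g_0g^j)\to\rho(g)$. So \eqref{Per} holds for $g$ too, and \ref{NL} fails. Under \ref{NL}, the operator $\mathrm{Id}-Q(w,s+it)$ is therefore invertible for all $|w|\le w_s$ and $t\ne0$. Compactness and Cauchy's estimates in \eqref{Renewal} give the bound in (2).

\emph{Step 3: perturbation.} By the perturbation theory of simple isolated eigenvalues \cite[Chapter VII]{Kat66}, for $(w,z)$ near $(w_s,s)$ the spectrum of $Q(w,z)$ near $1$ consists of one simple eigenvalue $\beta(w,z)$. This eigenvalue and its rank one projector are holomorphic. For real $w$ we have $\beta(w,s)=\beta(w)$, so $\partial_w\beta(w_s,s)\ge1/w_s>0$. The equation $\beta(w,z)=1$ thus has a unique local solution $w(z)$, which is holomorphic. By Step 1, $w(z)=1/\kappa(z)$ for real $z$. Hence $-\log w(z)$ extends $\Lambda$.

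By Step 2 and compactness, there is $w^*>w_s$ such that, for $z$ near $s$, the only singularity of \eqref{Renewal} in $|w|\le w^*$ is a simple pole at $w(z)$. The residue theorem gives
\[
U_j(z)=w(z)^{-j}\Pi(z)+O((w^*)^{-j}),
\]
where $\Pi(z)$ is the projector at $(w(z),z)$ divided by $w(z)\partial_w\beta(w(z),z)$. For real $s$, the operator $\Pi(s)$ is a limit of positive operators and has range $\mathbb Ch_s$, so it has the stated form. Covering $J$ by finitely many discs proves (1).

Finally, for large $j$ the function $t\mapsto U_j(s+it)\one(x_0)/U_j(s)\one(x_0)$ is the characteristic function of a law whose variance is $j\Lambda''(s)+O(1)$, by (1). If $\Lambda''(s)=0$, its modulus stays above $\frac12$ at some fixed $t\ne0$. Under \ref{NL} this contradicts the bound in (2), so $\Lambda''(s)>0$.
\end{proof}

\subsection{Laplace transforms}

By linearity we assume from now on that $\varphi\ge0$ and $\|\varphi\|_\gamma\le1$. Fix $k\ge1$. On $\{\tau_k\le n\}$ write $G_n=LMR$. Here $R=G_{\tau_k}$, the matrix $M$ is the product of the next factors up to the last renewal time not exceeding $n$, and $L$ is the product of the remaining factors. Empty products equal the identity. Put $u=R\cdot x\in K$ and
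\[
S_{n,k}=\log|BMu|,\qquad
B=\begin{cases}\|R\|\,L&\text{for the norm},\\ RL&\text{for the spectral radius},\\ |Rx|\,f^\T L&\text{for a coefficient}.\end{cases}
\]
Then
\begin{equation}\label{Approx}
|S_n-S_{n,k}|\le C\cc^k\quad\text{on }\{\tau_k\le n\}.
\end{equation}
Indeed, for a coefficient the two quantities are equal. In the other two cases we use \eqref{Dist} and the fact that $R\cdot\Sp$ is a subset of $K$ of diameter at most $\cc^k$. For the norm, take the supremum over $v\in\Sp$ in $|G_nv|=|Rv|\,|LM(R\cdot v)|$. For the spectral radius, note that $\rho(G_n)=\rho(RLM)=|RLMv|$, where the Perron vector $v$ of $RLM$ belongs to $R\cdot\Sp$.

Define
\[
\mathcal L_{n,k}(z)=\E\big[\varphi(X_n^x)e^{zS_{n,k}};\tau_k\le n\big],\qquad A_{n,k}(z)=e^{-n\Lambda(z)}\mathcal L_{n,k}(z).
\]
Let primes refer to an independent copy of the sequence $(g_n,\xi_n)$. For a function $Y$ of $(R,L)$ write $\E_{i,l}Y=\E[Y(G_i,G_l');\ \tau_k=i,\ \tau'>l]$. Independence of the cycles gives
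\begin{equation}\label{Decomp}
\mathcal L_{n,k}(z)=\sum_{i+l\le n}\E_{i,l}\big[U_{n-i-l}(z)\psi_z(R\cdot x)\big],\qquad\psi_z(v)=|Bv|^z\varphi(L\cdot v),
\end{equation}
and $\|\psi_z\|_\gamma\le C\|B\|^s$ for $z$ in a bounded set. Moreover, for $s$ near an admissible $J$,
\begin{equation}\label{Bdry}
\E_{i,l}\|B\|^s\le C_k(\theta\kappa(s))^{i+l}.
\end{equation}
When $\|B\|$ equals $\|R\|\|L\|$ or $|Rx||L^\T f|$, this follows from \eqref{Mom} and independence. The matrix $RL=G_iG_l'$ is itself a product of $l+i$ independent factors. On $\{\tau_k=i,\tau'>l\}$ at most $k+1$ of its blocks are marked: none among the first $l$ factors, at most one across the junction, and at most $k$ among the last $i$ factors. So \eqref{Mom} applies to it as well.

For a coefficient we have $\|B\|\le\|R\|\|L\|$. Hence \eqref{Bdry} also holds, uniformly in $f$ and $x$, on any interval $J\subset[0,\infty)$ that is admissible for the norm. We call $J$ \emph{weakly admissible} if it is admissible or of this kind.

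\begin{proposition}\label{PropL}
Let $J$ be weakly admissible. There is $t_0>0$ such that the following holds for $s\in J$ and $n,k\ge1$.
\begin{enumerate}
\item For $|t|\le t_0$ we have $|A_{n,k}(s+it)|\le C_k$. If $J$ is admissible, then $A_{n,k}$ is Lipschitz on $J+i[-t_0,t_0]$, with constant $C_k$.
\item Under \ref{NL}, $|\mathcal L_{n,k}(s+it)|\le C_{k,a}(\theta_a\kappa(s))^n$ for $1/a\le|t|\le a$.
\item The limits \eqref{Limits} exist, with $r_s(u)$ and $b(s)$ in $(0,\infty)$, and
\[
|A_{n,k}(s)-A(s)|\le C|s|\cc^k+C_k\theta^n.
\]
\item $\nu_s(r_s)=1$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Proposition \ref{PropU}(1) and \eqref{Bdry}, the $(i,l)$ term of $A_{n,k}(z)$ is at most $C_k(\theta\kappa(s)|e^{-\Lambda(z)}|)^{i+l}$ in modulus. This is summable if $|t|$ is small. For admissible $J$ the bound holds on a complex neighbourhood of $J$, and Cauchy's estimates complete the proof of (1). Part (2) follows in the same way from Proposition \ref{PropU}(2).

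For (3) and (4) write $\kappa=\kappa(s)$. Define
\begin{align*}
\nu_s(\psi)&=\sum_{l\ge0}\kappa^{-l}\int_K\E\big[|G_lv|^s\psi(G_l\cdot v);\tau>l\big]\varpi_s(dv),\\
r_s(v)&=\E\big[\kappa^{-\tau_k}|G_{\tau_k}v|^sh_s(G_{\tau_k}\cdot v)\big]\in(0,\infty],\qquad v\in\Sp.
\end{align*}
The measure $\nu_s$ is finite by \eqref{Mom} and is carried by the strictly positive vectors. We rescale $\varpi_s$ and $h_s$, keeping $\Pi(s)$ fixed, so that $\nu_s$ is a probability measure. By \eqref{h}, the function $r_s$ does not depend on $k\ge1$ and equals $h_s$ on $K$.

By \eqref{Decomp}, \eqref{Bdry} and Proposition \ref{PropU}(1), we have $|A_{n,k}(s)-A_{\infty,k}(s)|\le C_k\theta^n$, where
\[
A_{\infty,k}(s)=\sum_{i,l}\kappa^{-i-l}\E_{i,l}\big[h_s(R\cdot x)\varpi_s(\psi_s)\big].
\]
For a coefficient this equals $A(s)$. The same computation with $B=|Rx|L$, for which $S_{n,k}=\log|G_nx|$, gives the limit $r_s(x)\nu_s(\varphi)$. It is valid whenever \eqref{Mom} holds for $|G_nx|$, in particular for strictly positive $x$. The event $\{\tau_k>n\}$ is then negligible by \eqref{Mom}, and the first limit in \eqref{Limits} follows.

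For the spectral radius, \eqref{h} allows us to replace $h_s(R\cdot x)$ by $h_s(R\cdot v)$:
\[
A_{\infty,k}(s)=\int\varphi(v)\,\E\big[\kappa^{-\tau_k}|Rv|^sh_s(R\cdot x)\big]\nu_s(dv)=\nu_s(\varphi r_s)\,e^{O(|s|\cc^k)}.
\]
For the norm, $A_{\infty,k}(s)=b_k\nu_s(\varphi)$ with $b_k=\E[\kappa^{-\tau_k}\|R\|^sh_s(R\cdot x)]\in(0,\infty)$. By \eqref{Approx} and \eqref{Mom}, every limit point of $\kappa^{-n}\E\|G_n\|^s$ has the form $b_ke^{O(|s|\cc^k)}$, for every $k$. So $b(s)$ exists and has this form. In all cases $A_{\infty,k}(s)=A(s)e^{O(|s|\cc^k)}$. Taking $k=1$ shows that $A$ is bounded on $J$, and (3) follows.

To prove (4), restart the renewal scheme at time $j$, and let
\[
\tau^{(j)}=\min\{n>j:\ \xi_n=1\text{ and }g_n\cdots g_{j+1}\text{ is good}\}.
\]
On $\{\tau^{(j)}\ge n\}$ we have $\NN_n\le j+1$. The functions $\kappa^{-n}\E|G_nv|^s$ are uniformly bounded on $K$ and converge there to $h_s(v)$. We condition at time $\tau^{(j)}$ and use dominated convergence, which \eqref{Mom} justifies:
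\[
h_s(x_0)=\lim_{n\to\infty}\kappa^{-n}\E|G_nx_0|^s=\E\big[\kappa^{-\tau^{(j)}}|G_{\tau^{(j)}}x_0|^sh_s(G_{\tau^{(j)}}\cdot x_0)\big].
\]
Now $G_{\tau^{(j)}}=RLM$, where $G_j=LM$ is cut at the last renewal time not exceeding $j$, and $R$ is an independent cycle. With $k=1$ and $\psi(v)=|RLv|^sh_s(RL\cdot v)$, we get
\[
h_s(x_0)=\sum_{i\ge1}\sum_{l\le j}\kappa^{-i-l}\E_{i,l}\big[\kappa^{-(j-l)}U_{j-l}(s)\psi(x_0)\big].
\]
By \eqref{Bdry} for $B=RL$, we may let $j\to\infty$ term by term. The right side tends to
\[
h_s(x_0)\sum_{i,l}\kappa^{-i-l}\E_{i,l}\varpi_s(\psi)=h_s(x_0)\nu_s(r_s).\qedhere
\]
\end{proof}

If $0\in J$, the first limit in \eqref{Limits} at $s=0$ holds for every starting point, and integrating it against $\nu$ gives $\nu_0=\nu$. Thus $A(0)=\nu(\varphi)$, and uniformly in $x$,
\begin{equation}\label{Mix}
\E\varphi(X_n^x)=\nu(\varphi)+O(\theta^n).
\end{equation}

\section{Proofs of the expansions}

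\subsection{From Laplace transforms to tails}

We use Esseen's inequality \cite[Chapter V]{Pet75} in the following form. Let $F$ be bounded and non-decreasing. Let $\widetilde F$ be differentiable and of bounded variation, with the same limits as $F$ at $\pm\infty$. If $\phi$ and $\widetilde\phi$ are their Fourier--Stieltjes transforms, then for every $a>0$,
\begin{equation}\label{Esseen}
\sup|F-\widetilde F|\le C\int_{-a}^a\frac{|\phi(t)-\widetilde\phi(t)|}{|t|}\,dt+\frac Ca\sup|\widetilde F'|.
\end{equation}
We also use the elementary facts that, for $v\ge0$,
\begin{equation}\label{Psi}
\Psi(v)=\int_0^\infty e^{-vr}\,d\Phi(r)\asymp\frac1{1+v},\qquad v|\Psi'(v)|\le C\Psi(v).
\end{equation}

\begin{proposition}\label{PropTail}
Let $J$ be weakly admissible, with $\Lambda''>0$ on $J$. Let $s\in J$ with $\pm s\ge0$.
\begin{enumerate}
\item If $H\ge1$ and $|A_{n,1}(s+it)-A_{n,1}(s)|\le H|t|$ for $|t|\le t_0$, then
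\[
|\mathcal R_n^\pm(s)-A(s)|\le C\big(|s|+H/\sqrt n\big).
\]
\item If $J$ is admissible and \ref{NL} holds, then \eqref{Sharp} holds.
\end{enumerate}
\end{proposition}

\begin{proof}
In (1) we take $k=1$. In (2), $k$ is arbitrary and we put $H=1$. Let $q=\Lambda'(s)$ and $e_n=e^{-n(sq-\Lambda(s))}$. First,
\begin{equation}\label{Negl}
\PP\big(\tau_k>n,\ \pm(S_n-nq)\ge0\big)\le C_k\theta^ne_n.
\end{equation}
For the lower sign this follows from \eqref{Rare}. For the upper sign it follows from $S_n\le\log\|G_n\|$, Markov's inequality and \eqref{Mom}. The rest of the argument is symmetric, so we treat the upper sign.

The function
\[
F(r)=\kappa(s)^{-n}\E\big[\varphi(X_n^x)e^{sS_{n,k}};\ \tau_k\le n,\ S_{n,k}-nq\le r\big]
\]
has Fourier--Stieltjes transform $\phi(t)=\kappa(s)^{-n}e^{-itnq}\mathcal L_{n,k}(s+it)$. We have $\Lambda(s+it)-\Lambda(s)-itq=-\sigma_s^2t^2/2+O(|t|^3)$. After decreasing $t_0$ if necessary, the bounds on $A_{n,k}$ give, for $|t|\le t_0$,
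\begin{equation}\label{Four}
|\phi(t)|\le C_ke^{-cnt^2},\qquad\big|\phi(t)-A_{n,k}(s)e^{-n\sigma_s^2t^2/2}\big|\le C_kH|t|e^{-cnt^2}.
\end{equation}

Fix a smooth even function $\chi$ with values in $[0,1]$, supported in $[-t_0,t_0]$ and equal to $1$ on $[-t_0/2,t_0/2]$. Let $\widetilde F$ be the convolution of $F$ with the Schwartz function whose Fourier transform is $\chi$. Its transform $\widetilde\phi=\chi\phi$ satisfies both bounds \eqref{Four} on the whole of $\R$. In particular, $|\widetilde F'|\le C_k/\sqrt n$. Put $\delta_n=\sqrt n\sup|F-\widetilde F|$. Inequality \eqref{Esseen} with $a=t_0/2$ gives $\delta_n\le C_k$. Under \ref{NL}, Proposition \ref{PropL}(2) allows any $a>\max\{1,2/t_0\}$, and then
\begin{equation}\label{deltan}
\delta_n\le C_k/a+C_{k,a}/\sqrt n.
\end{equation}

For $|r_0|\le C\cc^k$ we have
\[
e_n^{-1}\E\big[\varphi(X_n^x);\ \tau_k\le n,\ S_{n,k}\ge nq+r_0\big]=\int_{[r_0,\infty)}e^{-sr}\,dF(r).
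\]
We make three replacements in this integral.
\begin{itemize}
\item The function $e^{-sr}\one_{\{r\ge r_0\}}$ has total variation at most $C$. So replacing $F$ by $\widetilde F$ costs at most $C\delta_n/\sqrt n$.
\item For $s>0$ the Fourier transform of this function has modulus at most $C/|s+it|$. By Parseval's identity, replacing $\widetilde F(r)$ by $A_{n,k}(s)\Phi(r/(\sigma_s\sqrt n))$ costs at most
\[
C_kH\int_\R\frac{|t|e^{-cnt^2}}{|s+it|}\,dt\le\frac{C_kH}{\sqrt n\,(1+s\sqrt n)}.
\]
For $s=0$ the same bound follows by inserting $e^{-\eta r}$ and letting $\eta\downarrow0$.
\item Replacing $r_0$ by $0$ costs at most $CA_{n,k}(s)\cc^k/\sqrt n$.
\end{itemize}
The resulting integral equals $A_{n,k}(s)\Psi(s\sigma_s\sqrt n)$.

By \eqref{Approx}, on $\{\tau_k\le n\}$ the event $\{S_n\ge nq\}$ lies between the two events $\{S_{n,k}\ge nq\pm C\cc^k\}$. We divide by $\Psi(s\sigma_s\sqrt n)$ and use \eqref{Psi}, \eqref{Negl} and Proposition \ref{PropL}(3). This gives
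\[
|\mathcal R_n^+(s)-A(s)|\le C(\delta_n+\cc^k)\big(s+n^{-1/2}\big)+C_kH/\sqrt n.
\]
With $k=1$ we obtain (1). For (2), use \eqref{deltan}, choosing first $k$ and then $a$ large.
\end{proof}

\subsection{Proof of Theorems \ref{ThmNorm}(1), \ref{ThmCoef}(1) and \ref{ThmSharp}}

Theorem \ref{ThmSharp} is contained in Propositions \ref{PropU}, \ref{PropL} and \ref{PropTail}(2).

Now assume \ref{Cr} and \ref{Var}. For $0\le y\le c\sqrt n$, with $c$ small, let $s$ be the solution near $0$ of $\Lambda'(s)=\lambda\pm\sigma y/\sqrt n$. Then $\pm s\ge0$ and $|s|\asymp y/\sqrt n$. Both $y/\sqrt n$ and $|s|\sigma_s$ are equal to
\[
\sigma|s|\Big(1+\frac{\Lambda'''(0)}{2\sigma^2}s+O(s^2)\Big).
\]
By \eqref{Psi}, it follows that $\Psi(|s|\sigma_s\sqrt n)=\Psi(y)(1+O(s^2))$. Together with \eqref{zeta}, this yields
\begin{equation}\label{TR}
T_n^\pm(y)=\mathcal R_n^\pm(s)\,(1+O(s^2)).
\end{equation}

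Under the hypotheses of Theorem \ref{ThmNorm}(1) or \ref{ThmCoef}(1), a small interval $J=[-s_1,s_1]$ is admissible, and $\Lambda''>0$ on it. By Proposition \ref{PropL} with $k=1$, we may take $H=C$, and $A(s)=\nu(\varphi)+O(|s|)$. Proposition \ref{PropTail}(1) and \eqref{TR} then give \eqref{Exp}.

If $\kappa_{f,x}(-\eta)\le D$, then $\kappa_{f,x}(-\eta/2)\le2\sqrt D$ by Jensen's inequality. Taking $s'=-\eta/2$ in Lemma \ref{LemMom} gives the stated uniformity in $(f,x)$. \qed

\begin{proof}[Proof of Corollaries \ref{CorBE} and \ref{CorRho}]
Decrease $c$ so that $|t\zeta(t)|\le\frac14$ for $|t|\le c$. By \eqref{Exp}, for $0\le y\le c\sqrt n$ the numerator of $T_n^\pm(y)$ differs from $\nu(\varphi)(1-\Phi(y))$ by at most $C(1+y^3)e^{-y^2/4}/\sqrt n$. For larger $y$ both quantities are $O(n^{-1/2})$, by monotonicity. With \eqref{Mix} and the continuity of $\Phi$, this proves Corollary \ref{CorBE}.

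In Corollary \ref{CorRho} we have $A(s)=\nu_s(r_s)=1$. Part (1) follows from \eqref{Sharp} and $\Psi(v)\sim1/(v\sqrt{2\pi})$. Part (2) follows from \eqref{Sharp} and \eqref{TR}.
\end{proof}

\subsection{Proof of Theorem \ref{ThmUpper}}

Assume \ref{Cr} and \ref{Var}, fix a small interval around $0$ that is admissible for the norm, and take $k=1$. All constants in this subsection are independent of $f$ and $x$. The loss at the two ends of the product is measured by
\[
V=\log\frac{\|R\|}{|Rx|}+\log\frac{\|L\|}{|L^\T f|}\ge0,\qquad\Omega(s)=\sum_{i,l}\E_{i,l}\min\{1,sV\}.
\]
To compare $\Omega$ with $\omega_{f,x}$, we show that a large loss in a long product is already visible on fewer than $\ell=2^d$ of its factors. The argument is the subset construction of automata theory. For allowable matrices put
\[
\Delta(g_1,\ldots,g_n;x)=\sum_{i=1}^n\log\|g_i\|-\log|g_n\cdots g_1x|\ge0.
\]
This quantity does not decrease when a factor $g_{n+1}$ is appended.

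\begin{lemma}\label{LemWord}
For any allowable $g_1,\ldots,g_n$ and any $x\in\Sp$, there are indices $i_1<\cdots<i_j$, with $0\le j<\ell$, such that
\[
\Delta(g_1,\ldots,g_n;x)\le(n+1)\big[\ell\log d+\Delta(g_{i_1},\ldots,g_{i_j};x)\big].
\]
\end{lemma}

\begin{proof}
We may assume that $\|g_i\|=1$ for all $i$, so that all entries are at most $1$. Let $\delta=|g_n\cdots g_1x|^{1/(n+1)}$. Let a matrix $g$ act on subsets of $\{1,\ldots,d\}$ by
\[
E\mapsto\{a:\ g^{a,b}>\delta\text{ for some }b\in E\},
\]
and start from $E_0=\{b:x_b>\delta\}$. The word $g_1,\ldots,g_n$ sends $E_0$ to $\varnothing$, since otherwise $|g_n\cdots g_1x|>\delta^{n+1}$.

Take a shortest subsequence $g_{i_1},\ldots,g_{i_j}$ that sends $E_0$ to $\varnothing$. The $j+1$ sets it visits are distinct, since a loop could be removed. Hence $j+1\le\ell$. The sum of the coordinates of $g_{i_j}\cdots g_{i_1}x$ consists of $d^{j+1}$ monomials, and each of them has a factor at most $\delta$. So $|g_{i_j}\cdots g_{i_1}x|\le d^\ell\delta$, which is the claim.
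\end{proof}

\begin{lemma}\label{LemOmega}
For $0<s\le1$ we have $s+\Omega(s)\asymp s+\omega_{f,x}(s)$.
\end{lemma}

\begin{proof}
Since $\sum_l\PP(\tau>l)=\E\tau<\infty$, we have $\Omega\asymp\Omega_1+\Omega_2$, where
\[
\Omega_1(s)=\E\min\Big\{1,s\log\frac{\|G_\tau\|}{|G_\tau x|}\Big\},\qquad
\Omega_2(s)=\sum_{l\ge0}\E\Big[\min\Big\{1,s\log\frac{\|G_l\|}{|G_l^\T f|}\Big\};\tau>l\Big].
\]

\emph{Upper bound.} We have $\log(\|G_n\|/|G_nx|)\le\Delta(g_1,\ldots,g_n;x)$. In Lemma \ref{LemWord} there are at most $(n+1)^\ell$ choices of indices. For each fixed choice, $\Delta(g_{i_1},\ldots,g_{i_j};x)$ is stochastically dominated by $\Delta(g_1,\ldots,g_\ell;x)$, which is at most $\sum_{i\le\ell}\log^+\|g_i\|+W_{f,x}$. On $\{\tau\ge n\}$ all blocks contained in $(0,n)$ are unmarked, and at least $n/m-\ell-1$ of them contain none of the chosen indices. By independence,
\[
\E\big[\min\{1,s\Delta(g_1,\ldots,g_n;x)\};\tau\ge n\big]\le C(n+1)^{\ell+1}(1-p)^{n/m}\big(s+\omega_{f,x}(s)\big).
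\]
Summing over $n$ bounds $\Omega_1$. The same argument applied to $\Delta(g_n^\T,\ldots,g_1^\T;f)$ bounds $\Omega_2$.

\emph{Lower bound.} By \eqref{Dist}, $|G_{\tau_\ell}x|\ge\ee\|G_{\tau_\ell}\|\,|G_\tau x|/\|G_\tau\|$. Since $\tau_\ell\ge\ell$, this gives
\[
\log^-|G_\ell x|\le\log\frac{\|G_\tau\|}{|G_\tau x|}+C+\log^-\|G_{\tau_\ell}\|+\sum_{i\le\tau_\ell}\log^+\|g_i\|.
\]
The last two terms are integrable, by \eqref{Mom} with a small negative exponent and by Wald's identity. Next, cut $G_\ell=LM$ at the last renewal time not exceeding $\ell$. Since $M\cdot x_0\in K$,
\[
|G_\ell^\T f|\ge\langle L^\T f,Mx_0\rangle\ge\ee|L^\T f||Mx_0|\ge\ee\frac{|L^\T f|}{\|L\|}|G_\ell x_0|.
\]
Here $\log^-|G_\ell x_0|$ is integrable, and $\E\min\{1,s\log(\|L\|/|L^\T f|)\}\le\Omega_2(s)$. Altogether, $\omega_{f,x}(s)\le\Omega_1(s)+\Omega_2(s)+Cs$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmUpper}]
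Write $B=e^{-V}\widetilde B$, so that $\|\widetilde B\|=\|R\|\|L\|$. Define $\widetilde\psi_z$ as in \eqref{Decomp} with $\widetilde B$ in place of $B$. Then
\[
A_{n,1}(z)=\sum_{i+l\le n}\E_{i,l}\big[e^{-zV}\alpha(z)\big],\qquad\alpha(z)=e^{-n\Lambda(z)}U_{n-i-l}(z)\widetilde\psi_z(R\cdot x).
\]
We have $0\le\alpha(0)\le1$. For small $s_1>0$, the function $\alpha$ is holomorphic on $|z|\le3s_1$ and is bounded there by
\[
Y=Ce^{Cs_1(i+l)}\big(\|\widetilde B\|^{3s_1}+\|\widetilde B\|^{-3s_1}\big).
\]
By \eqref{Bdry} for the norm, we can fix $s_1$ so small that $\sum_{i,l}\E_{i,l}Y<\infty$. Cauchy's estimates give $|\alpha(z)-\alpha(z')|\le CY|z-z'|$ for $|z|,|z'|\le2s_1$.

Let $0<s\le s_1$ and $|t|\le s_1$. Since $sVe^{-sV}\le\min\{1,sV\}$,
\begin{equation}\label{LipV}
|A_{n,1}(s+it)-A_{n,1}(s)|\le|t|\sum_{i,l}\E_{i,l}\big[CY+Ve^{-sV}(1+CsY)\big]\le C|t|\Big(1+\frac{\Omega(s)}s\Big).
\end{equation}
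In the same way,
\[
A_{n,1}(s)=A_{n,1}(0)-\sum_{i+l\le n}\E_{i,l}\big[(1-e^{-sV})\alpha(0)\big]+O(s).
\]
Note that $1-e^{-sV}\asymp\min\{1,sV\}$. If $\varphi=\one$, then $\alpha(0)$ tends to the positive constant $\Pi(0)\one$ as $n\to\infty$. Letting $n\to\infty$ and using Lemma \ref{LemOmega}, we obtain
\begin{equation}\label{As}
|A(s)-\nu(\varphi)|\le C(s+\omega_{f,x}(s)),\qquad 1-A(s)\ge c\,\omega_{f,x}(s)-Cs\quad\text{if }\varphi=\one.
\end{equation}

Now let $1\le y\le c\sqrt n$, and take $s\asymp y/\sqrt n$ as in \eqref{TR}. Since $\omega_{f,x}$ is concave, non-decreasing and zero at $0$, we have $\omega_{f,x}(s)\asymp\omega_{f,x}(y/\sqrt n)$. Apply Proposition \ref{PropTail}(1) on $J=[0,s_1]$, with $t_0\le s_1$ and $H=C(1+\Omega(s)/s)$. With \eqref{TR} this gives
\[
|T_n^+(y)-A(s)|\le C\big(s+\omega_{f,x}(s)/y\big).
\]
Together with \eqref{As}, this proves \eqref{Up1}, and also \eqref{Up2} if $y_0$ is large.

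By monotone convergence, $\omega_{f,x}(s)/s\uparrow\E W_{f,x}$ as $s\downarrow0$. If this limit is finite, the constant in \eqref{LipV} is bounded, and by continuity the bound extends to $s=0$. Proposition \ref{PropTail}(1), \eqref{TR} and \eqref{As} then give the upper expansion for all $0\le y\le c\sqrt n$. Conversely, the upper expansion and \eqref{Up2} at $y=n^{1/4}$ give $\omega_{f,x}(n^{-1/4})=O(n^{-1/4})$. Hence $\E W_{f,x}<\infty$.
\end{proof}

\section{Proofs of the converse statements}

\begin{proof}[Proof of Theorems \ref{ThmNorm}(2) and \ref{ThmCoef}(2)]
\emph{Step 1.} We claim that for some integer $j\ge1$ the inequality in \eqref{MD} holds with $y_n=\sqrt n/j$ for all large $n$. If not, we can choose $n_1<n_2<\cdots$ with $n_j\ge j^4$ such that it fails at $n=n_j$ for $y_{n_j}=\sqrt{n_j}/j$. Setting $y_n=n^{1/4}$ for all other $n$ gives a sequence that contradicts \eqref{MD}. Hence there are $a,c>0$ and $n_0$ such that
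\begin{equation}\label{ExpTight}
\PP(|S_n|\ge an)\le e^{-cn},\qquad n\ge n_0.
\end{equation}

\emph{Step 2.} Choose $c_0>1$ such that, with probability $p_0>0$, all entries of $G_m$ lie in $[1/c_0,c_0]$. The norm, the spectral radius and the coefficients are homogeneous, and are monotone in the entries. So replacing such a block of $m$ factors by $\JJ$ changes $S_n$ by at most $\log c_0$.

For $n\ge j+3m$, split the $n$ factors into three blocks of length $m$, a product $P$ of $j$ factors and a product $P'$ of $n-j-3m$ factors. With probability $p_0^3$, independently of $P$ and $P'$, all three blocks are of the above kind. We arrange the five pieces in one of three orders, using
\[
\JJ P'\JJ P\JJ=\Sigma(P')\Sigma(P)\JJ,\qquad\JJ P'\JJ\JJ P=d\,\Sigma(P')\JJ P,\qquad P\JJ\JJ P'\JJ=d\,\Sigma(P')P\JJ.
\]
The first order gives $S_n=\log\|P\|+\log\|P'\|+O(1)$ for each choice of $S_n$. For a coefficient, the other two orders give the same relation with $|Px|$ or $|P^\T f|$ in place of $\|P\|$. Let $Z_j$ be as in Lemma \ref{LemMom}. By \eqref{ExpTight}, for $n\ge j+3m+n_0$,
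\begin{equation}\label{Conv}
\PP\big(\big|\log Z_j+\log\|G'_{n-j-3m}\|\big|\ge an+C\big)\le p_0^{-3}e^{-cn}.
\end{equation}

\emph{Step 3.} Taking $j=0$, so that $Z_j=1$, we find $a_1$ such that $\PP(|\log\|G_i\||\le a_1(i+1))\ge\frac12$ for all $i\ge0$. Inserting this in \eqref{Conv} and using independence, we obtain $a_2$ such that
\[
\PP(|\log Z_j|\ge a_2n)\le2p_0^{-3}e^{-cn},\qquad n\ge j+3m+n_0.
\]
For $\eta=c/(2a_2)$ and all $j\ge1$, it follows that
\[
\E e^{\eta|\log Z_j|}\le e^{\eta a_2(j+3m+n_0)}+2p_0^{-3}\sum_{n\ge0}e^{\eta a_2(n+1)-cn}\le C^j.
\]
This gives \ref{Cr} and, in the case of a coefficient, \ref{Crfx}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorAll}]
We have $|G_nx|\ge\prod_{i\le n}\iota(g_i)$ and $|G_n^\T f|\ge\prod_{i\le n}\iota(g_i^\T)$. So \eqref{RowCol} implies \ref{Cr} and a uniform bound on $\kappa_{f,x}(-\eta)$, and the condition in (2) implies $\E W_{f,x}<\infty$.

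Conversely, recall that $\iota(g)=\min_j|ge_j|$. If \ref{Crfx} holds for all pairs $(e_i,e_j)$, then \ref{Cr} and the term $n=1$ in the definition of $\kappa_{e_i,e_j}$ give \eqref{RowCol}. If \ref{Cr} holds and all the $W_{e_i,e_j}$ are integrable, the inequalities
\[
|G_\ell e_j|\le|g_1e_j|\prod_{k=2}^\ell\|g_k\|,\qquad|G_\ell^\T e_i|\le|g_\ell^\T e_i|\prod_{k=1}^{\ell-1}\|g_k\|
\]
show that $\log N(g_1)$ and $\log N(g_1^\T)$ are integrable. The corollary now follows from Theorems \ref{ThmCoef} and \ref{ThmUpper}.
\end{proof}

\end{document}
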